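# THE NUMBER AND SIZES OF TRADING COALITIONS IN A RANDOM SINGLE COMMODITY SPATIAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium flows of a linear spatial price model divide its $N$ regions into coalitions that do not trade with one another. We study this partition when the regions have a common slope and independent standard normal intercepts, and the transportation costs are shortest path distances over independent exponential link costs of mean $t$. If $t=o(\sqrt N)$, one coalition holds almost all regions, and the number of the others is asymptotically Poisson with mean $\zeta(3/2)t/\sqrt{2\pi}$. If $t/\sqrt N$ has a finite positive limit, the market breaks up, and the relative sizes of the coalitions converge in distribution to a state of the standard additive coalescent.

## 1. INTRODUCTION

In [14], Pang and Lee solved the single commodity spatial equilibrium model of Glassey [9] by parametric principal pivoting. The basic arcs of their solution form a forest, whose trees divide the $N$ regions into *coalitions*. They tabulated the number of basic arcs for four random problems and observed that it is at most $N-1$. To secure the triangle inequality, they used costs of the special form $d_\alpha+d_\beta$.

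The purpose of this paper is to find how many arcs this forest has, and how large its trees are, when the costs form a random shortest path metric. Each pair of regions is joined by a link with an independent exponential cost of mean $t$, and goods take the cheapest route. We assume throughout that the regions have equal slopes and that their prices in the absence of trade are independent standard normal variables. Put
$$\Lambda=\zeta(3/2)/\sqrt{2\pi}=1.042\ldots$$
We prove the following as $N\to\infty$.

1. If $t=o(\sqrt N)$, one coalition contains all but $o(N)$ regions. The numbers of other coalitions of sizes $k=1,2,\ldots$ are asymptotically independent Poisson variables with means $t/\sqrt{2\pi k^3}$. In particular, for fixed $t$ the basis is a spanning tree with probability tending to $e^{-\Lambda t}$ (Theorems 7 and 8).
2. If $t\to\infty$ and $t=o(N)$, the number of basic arcs is $N-(\Lambda+o(1))t$ in probability (Theorem 8).
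3. If $t/\sqrt N\to\tau_0\in(0,\infty)$, the relative sizes of the coalitions converge in distribution to the standard additive coalescent of Aldous and Pitman [2] at time $-\log\tau_0$ (Theorem 9).

The largest transportation cost is about $3t(\log N)/N$ (Janson [10]). The market therefore breaks up while all prices still agree to within $O(N^{-1/2}\log N)$.

We know of no earlier distributional result on these coalitions. Bringmann, Engels, Manthey and Rao [5] analyzed optimization heuristics on the same metric, whose use they attribute to Karp and Steele. Exact results are known for assignment with exponential costs (Aldous [1], Linusson and Wästlund [11], Nair, Prabhakar and Sharma [13]). There the quantities are prescribed, whereas here they respond to prices. The nearest analogue of our question is Miles' determination [12] of the blocks in the isotonic regression of noise along a chain. The limit in item 3 is known for uniform rooted forests (see [2, 15]) and for parking (Chassaing and Louchard [7]). In those models blocks only merge, while here a change in $t$ both inserts and deletes arcs.

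The proofs rest on the determinant formula for the arc-arc adjacency matrix in [14]. It enters first as a Jacobian. It enters again to show that the links with very small flow form, approximately, a determinantal process.

The paper is organized as follows. The next section formulates the model and quotes some facts on random partitions. The third section derives the law of the equilibrium and compares it with an explicitly solvable measure. The fourth section counts the coalitions. The fifth treats the break-up and ends with some concluding remarks. A local limit computation is left to an appendix.

## 2. PRELIMINARIES

**2.1 The Random Model.** Let $V=\{1,\ldots,N\}$ with $N\ge2$. An equilibrium consists of prices $p_\alpha$, net imports $y_\alpha$ and shipments $x_{\alpha\beta}$ such that
$$p_\alpha=a_\alpha-b_\alpha y_\alpha,\qquad y_\alpha=\sum_\beta x_{\beta\alpha}-\sum_\beta x_{\alpha\beta},\tag{1a}$$
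$$x_{\alpha\beta}\ge0,\qquad p_\alpha+c_{\alpha\beta}-p_\beta\ge0,\qquad x_{\alpha\beta}(p_\alpha+c_{\alpha\beta}-p_\beta)=0.\tag{1b}$$
We take $b_\alpha=1$ and let the $a_\alpha$ be independent standard normal variables. Any common slope, mean and variance reduce to this case by a change of units and origin.

A *link* is an unordered pair of regions. The link costs $\ell_{\alpha\beta}$ are exponential with mean $t$, independent of each other and of $a$. The cost $c_{\alpha\beta}$ is the least total cost of a path from $\alpha$ to $\beta$.

For $C\subseteq V$, let $H_C$ be the space of vectors in $\mathbb R^C$ with sum zero, and let $\gamma_C$ be the standard normal density on $H_C$. Subtracting a constant from all the $a_\alpha$ does not affect the shipments. We therefore assume from now on that $a\in H_V$ has density $\gamma_V$. Then (1) states the Kuhn–Tucker conditions for $p$ to be the Euclidean projection of $a$ on the polytope
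$$\mathcal P=\{v\in H_V:\ |v_\alpha-v_\beta|\le\ell_{\alpha\beta}\text{ for every link}\}.$$

Route each shipment along a cheapest path. The resulting link flows run from lower to higher prices and use only *tight* links, those with $|p_\alpha-p_\beta|=\ell_{\alpha\beta}$. Almost surely no signed sum of link costs around a cycle vanishes. Hence the tight links form a forest, and $y$ determines the link flows.

Let $F$ be the forest of links with positive flow, and from now on let $x=(x_e)_{e\in F}$ denote these flows. The *coalitions* are the components of $F$, including isolated regions. There are $K$ of them, $K_k$ have $k$ members, and their sizes are $N_1\ge N_2\ge\cdots$.

Let $A$ be the node-arc incidence matrix of a digraph, with $+1$ at the head of each arc. Then $M=A^TA$ is its arc-arc adjacency matrix with unit weights. By Proposition 3 and Corollary 6 of [14],
$$\det M_{FF}=\begin{cases}\prod_C|C|&\text{if }F\text{ is a forest with components }C,\\0&\text{if }F\text{ contains a cycle.}\end{cases}\tag{2}$$

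We write
$$\tau=t/\sqrt N,\qquad \lambda_k=t/\sqrt{2\pi k^3},\qquad\text{so that}\quad\sum_{k\ge1}\lambda_k=\Lambda t.$$
Comparison with integrals gives
$$\sum_{k\le N}k\lambda_k\le\tau N,\qquad\sum_{k\ge N/2}\lambda_k\le2\tau.\tag{3}$$
Let $X=(X_1,X_2,\ldots)$ consist of independent Poisson variables with means $\lambda_k$. Put $S=\sum_kkX_k$ and $\rho_n=\Pr(S=n)$.

**2.2 Random Partitions and Trees.** For $s>0$, consider a Poisson process on $(0,\infty)$ with intensity $s(2\pi z^3)^{-1/2}dz$. The sum of its points has density
$$f_s(z)=s(2\pi z^3)^{-1/2}e^{-s^2/(2z)},$$
taken to be zero for $z\le0$. Let $\mathcal A(s)$ be the law of the points, in decreasing order, conditioned to have sum one. By [2], this is the law of the standard additive coalescent at time $-\log s$.

Given random masses with sum one, draw $j$ indices independently with these probabilities. Let $\Pi_j$ be the partition of $\{1,\ldots,j\}$ that records which draws agree. We use three known facts. The first two can be found in [15, Chapters 2 and 4].

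**(F1)** (Kingman.) Random decreasing sequences of masses converge in finite-dimensional distributions if and only if $\Pi_j$ converges in distribution for every $j$. The two limits correspond.

**(F2)** Under $\mathcal A(s)$, the probability that $\Pi_j$ is a given partition with block sizes $j_1,\ldots,j_m$ is
$$\int_{(0,1)^m}\frac{f_s(1-z_1-\cdots-z_m)}{f_s(1)}\prod_{i=1}^m\frac{s\,z_i^{j_i-3/2}}{\sqrt{2\pi}}\,dz.$$

**(F3)** (Camarri and Pitman [6], with the root fixed.) Let $\theta_0,\ldots,\theta_n>0$. Let $Y_0=0$, and let $Y_1,Y_2,\ldots$ be independent with $\Pr(Y_k=i)$ proportional to $\theta_i$. Call $k$ a *repeat* if $Y_k\in\{Y_0,\ldots,Y_{k-1}\}$, and otherwise join $Y_k$ to $Y_{k-1}$. This produces each spanning tree of $\{0,\ldots,n\}$ with probability proportional to the product of $\theta_i\theta_{i'}$ over its edges $ii'$. If $r_1<r_2<\cdots$ are the repeats, then the variables $\xi_m=Y_{r_m-1}$ are independent copies of $Y_1$ and are independent of the tree.

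## 3. BASIC PROPERTIES OF THE EQUILIBRIUM FOREST

In this section we find the law $P$ of $(F,p,x)$ and show that it is close to a measure under which the coalitions have an explicit distribution. Links are always oriented toward the higher price. We write $A_F$ for the columns of $A$ indexed by $F$, and $\mathbb E$ for expectation in the model. Put
$$\Delta(p)=\sum_{\alpha<\beta}|p_\alpha-p_\beta|.$$
We begin by conditioning on the optimal basis, as Dyer, Frieze and McDiarmid [8] did for linear programs, following Karp.

**Proposition 1.** For each forest $F$, the density of $P$ at $p\in H_V$, $x\in(0,\infty)^F$ is
$$t^{-|F|}\,e^{-\Delta(p)/t}\,\Big(\prod_C|C|\Big)\,\gamma_V(p+A_Fx).\tag{4}$$
Almost surely no link outside $F$ is tight.

*Proof.* Fix $F$ with an orientation. The linear map
$$(p,x)\mapsto(a,\ell_F)=(p+A_Fx,\ A_F^Tp)$$
of $H_V\times\mathbb R^F$ has determinant $\pm\det M_{FF}$, which is given by (2). This oriented forest occurs exactly when the preimage $(p,x)$ of $(a,\ell_F)$ satisfies $x>0$ and $\ell_{\alpha\beta}\ge|p_\alpha-p_\beta|$ on every other link. Equality has probability zero.

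A link in $F$ contributes the density $t^{-1}e^{-|p_\alpha-p_\beta|/t}$ on the set $A_F^Tp>0$. Any other link contributes the probability $e^{-|p_\alpha-p_\beta|/t}$. Almost every $p$ is compatible with exactly one orientation. Q.E.D.

**Corollary 2.** Almost surely, every complementary basic solution of (1) has exactly $N-K$ basic arcs, and their components are the coalitions.

*Proof.* The basic arcs contain no cycle, by (2). Each satisfies $p_\beta-p_\alpha=c_{\alpha\beta}$, so its ends are joined by tight links and lie in one coalition. The net imports of a component of the basic arcs sum to zero. For a nonempty proper subset of a coalition, this sum is a nonzero linear form in $x$, which by (4) almost surely does not vanish. Q.E.D.

Let $Q$ be the measure obtained from (4) on replacing $\gamma_V(p+A_Fx)$ by $\gamma_V(A_Fx)$. Thus $dQ=e^G\,dP$, where
$$G=p\cdot y+\tfrac12|p|^2=\max_{v\in\mathcal P}\big(a\cdot v-\tfrac12|v|^2\big)\ge0.\tag{5}$$
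The same weight occurs in Vitale's representation [16] of the Wills functional of a convex body. Let $Z(t)=\mathbb Ee^G$ be the mass of $Q$. Put $\bar Q=Q/Z(t)$, with expectation $\bar{\mathbb E}$.

When $t$ varies, we realize the link costs as $t$ times fixed variables. Then $\mathcal P$ is dilated by the factor $t$, and $G$ decreases to zero as $t\downarrow0$.

**Proposition 3.** (i) If $\sum_kkm_k=N$, then
$$Q(K_k=m_k\text{ for all }k)=\frac1{\lambda_N}\prod_k\frac{\lambda_k^{m_k}}{m_k!}.\tag{6}$$
Hence $Z(t)=e^{\Lambda t}\rho_N/\lambda_N$, and under $\bar Q$ the counts $(K_k)$ are distributed as $X$ given $S=N$.

(ii) Under $\bar Q$, given the coalitions, the vectors $y_C$ are independent with densities $\gamma_C$.

(iii) Under $\bar Q$, the gaps $g_1,\ldots,g_{N-1}$ between consecutive prices are independent exponential variables with means $t/(k(N-k))$. Moreover, $\bar{\mathbb E}|p|^2\le8\tau^2$.

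*Proof.* Fix the ranking of the regions by price. Then $\Delta(p)=\sum_kk(N-k)g_k$, and no other factor of the density of $Q$ involves the gaps. This gives their law. By (2) applied to a path, the map $p\mapsto g$ has Jacobian $\sqrt N$. The integral of $e^{-\Delta(p)/t}$ over one ranking is therefore
$$N^{-1/2}\,t^{N-1}/((N-1)!)^2.$$

For $w\in H_C$, let $n_C(w)$ count the pairs consisting of a ranking of $C$ and a spanning tree $T$ of $C$, oriented by that ranking, for which $w=A_Tx$ with $x>0$. Fix a partition of $V$ into $K$ sets $C$. We use three observations:

- On a tree spanning $C$, the map $x\mapsto y_C$ has Jacobian $\sqrt{|C|}$.
- We have $\gamma_V(y)=(2\pi)^{-(K-1)/2}\prod_C\gamma_C(y_C)$.
- A family of rankings of the sets $C$ extends to $N!/\prod_C|C|!$ rankings of $V$.

Multiplying these factors, we find that the partition and $y$ have $Q$-density
$$\frac{\prod_C|C|!\,\lambda_{|C|}}{N!\,\lambda_N}\ \prod_C\frac{n_C(y_C)}{((|C|-1)!)^2}\,\gamma_C(y_C).\tag{7}$$
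In particular $Q$ is finite.

The first factor of (7) is proportional to $t^{K-1}$. For bounded continuous $h$, it follows that as $t\downarrow0$,
$$\int h(y)\,dQ\to\frac1{((N-1)!)^2}\int h\,n_V\gamma_V.$$
The left side equals $\mathbb E[h(a-p)e^G]$, which tends to $\int h\gamma_V$ by dominated convergence. So $n_V=((N-1)!)^2$ almost everywhere. Since $N$ is arbitrary, $n_C=((|C|-1)!)^2$ almost everywhere for every $C$. Now (7) gives (ii). It also gives (6), because there are $N!/\prod_k(k!^{m_k}m_k!)$ partitions with the given counts.

Finally, $|p|^2=N^{-1}\sum_{j,k}\min(j,k)\,(N-\max(j,k))\,g_jg_k$. Using $\bar{\mathbb E}g_jg_k\le2\,\bar{\mathbb E}g_j\,\bar{\mathbb E}g_k$, we get
$$\bar{\mathbb E}|p|^2\le\frac{4t^2}N\sum_{j\le k}\frac1{k(N-j)}\le\frac{4t^2}{N^2}\sum_{j\le k}\Big(\frac1k+\frac1{N-j}\Big)\le8\tau^2.$$
Q.E.D.

*Remark.* The gaps in (iii) have the same law as the gaps between the distances from one node in this metric; see [10].

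**Lemma 4.** $Z(t)\le(1+4\tau)e^{\Lambda t}$.

*Proof.* Differentiating the generating function of $S$ gives $n\rho_n=\sum_{k\le n}k\lambda_k\rho_{n-k}$. Hence
$$\frac{\rho_N}{\lambda_N}=\sum_{k\le N}\frac{k\lambda_k}{N\lambda_N}\,\rho_{N-k}.$$
For $k\ge N/2$ the coefficient is $\sqrt{N/k}\le1+(N-k)/N$. These terms total at most the mean of $(1+S/N)\mathbf 1\{S\le N/2\}$, which is at most $1+\tau$ by (3).

For $k<N/2$, apply the recursion again to $\rho_{N-k}$. Since $\sum_{j+k=n}(jk)^{-1/2}\le\pi$ for every $n$, these terms total at most
$$\frac2{N^2\lambda_N}\sum_{j,k}j\lambda_j\,k\lambda_k\,\rho_{N-j-k}\le\frac{t^2}{N^2\lambda_N}=\sqrt{2\pi}\,\tau.$$
Q.E.D.

The next proposition shows that Jensen's inequality $\mathbb EG\le\log Z(t)$ is nearly an equality.

**Proposition 5.** $\mathbb EG\ge\Lambda t-2\tau-4\tau^2$. Consequently the relative entropy of $P$ with respect to $\bar Q$, which equals $\log Z(t)-\mathbb EG$, is at most $6\tau+4\tau^2$.

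*Proof.* Let $p_s$, $G_s$ and $Q_s$ correspond to the mean link cost $s$. Taking $v=(t/s)p_s$ in (5) and using $a\cdot p_s\ge G_s$, we obtain
$$G\ge\frac ts\,G_s-\frac{t^2}{2s^2}\,|p_s|^2.\tag{8}$$
Let $s\downarrow0$ with $N$ fixed. Since $G_s\ge0$, Proposition 3(iii) gives $\mathbb E|p_s|^2\le8Z(s)s^2/N$. Moreover,
$$0\le Z(s)-1-\mathbb EG_s\le\mathbb E\big[G_s^2e^{G_s}\big]=\int\big(p\cdot y+\tfrac12|p|^2\big)^2dQ_s=O(s^2),$$
by Proposition 3(ii), (iii) and the Cauchy–Schwarz inequality.

By (6), $Z$ is a polynomial with $Z(0)=1$. Thus (8) yields $\mathbb EG\ge tZ'(0)-4\tau^2$. The linear term of $Z$ comes from the partitions into two sets, so
$$tZ'(0)=\frac12\sum_{k=1}^{N-1}\frac{\lambda_k\lambda_{N-k}}{\lambda_N}\ge\sum_{k<N/2}\lambda_k\ge\Lambda t-2\tau.$$
The last assertion follows from Lemma 4. Q.E.D.

**Corollary 6.** If $r>0$ and $Q(B)\le e^{\Lambda t-r}$, then $P(B)\le(1+2\tau)^2/r$. In particular, if $\tau$ stays bounded and $\bar Q(B_N)\to0$, then $P(B_N)\to0$.

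*Proof.* By Jensen's inequality and Lemma 4,
$$rP(B)+\mathbb EG\le\log\big(Z(t)+e^rQ(B)\big)\le\Lambda t+\log(2+4\tau)\le\Lambda t+1+2\tau.$$
Now apply Proposition 5. For the second assertion, note that $Q(B_N)\le(1+4\tau)e^{\Lambda t}\bar Q(B_N)$. Q.E.D.

## 4. THE NUMBER OF COALITIONS

Discard one largest coalition, and let $K'_k$ be the number of remaining coalitions with $k$ members. If $n=\sum_kkm_k<N/2$, then (6) gives
$$Q(K'=m)=e^{\Lambda t}\,\frac{\lambda_{N-n}}{\lambda_N}\,\Pr(X=m),\qquad 1\le\frac{\lambda_{N-n}}{\lambda_N}\le3.\tag{9}$$

**Theorem 7.** In the model of Section 2.1, for all $N\ge2$ and $t>0$, the total variation distance between the laws of $(K'_1,K'_2,\ldots)$ and $X$ is at most $4\sqrt\tau$. In particular, $N-1$ minus the number of basic arcs is within this distance of a Poisson variable with mean $\Lambda t$.

*Proof.* We may assume $\tau\le1/16$. By (9) and Lemma 4, $\bar Q(K'=m)\ge\Pr(X=m)/(1+4\tau)$ whenever $\sum km_k<N/2$. By (3),
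$$\Pr(S\ge N/2)\le\sum_k\lambda_k\min(1,2k/N)\le4\tau.$$
So under $\bar Q$ the distance is at most $8\tau\le2\sqrt\tau$.

By Pinsker's inequality and Proposition 5, the distance between $P$ and $\bar Q$ is at most $\sqrt{3\tau+2\tau^2}\le2\sqrt\tau$. The last assertion follows from Corollary 2. Q.E.D.

**Theorem 8.** In the same model, let $N\to\infty$ with $t=o(N)$.

(i) If $t\to\infty$, then $K/t\to\Lambda$ in probability.

(ii) $N_1/N\to1$ in probability if and only if $t=o(\sqrt N)$.

*Proof.* (i) By (6) and Lemma 4,
$$\int u^{K-1}dQ=Z(ut)\le(1+4u\tau)e^{\Lambda ut}.$$
Fix $0<\varepsilon<1$ and apply Markov's inequality with $u=1\pm\varepsilon$. Since $u-u\log u<1$ for $u\ne1$, and $\tau\le t$, there is $c>0$ such that eventually
$$Q\big(|K-1-\Lambda t|\ge\varepsilon\Lambda t\big)\le e^{\Lambda t-ct}.$$
By Corollary 6, this event has probability $O(1/t+t/N)$.

(ii) For fixed $\varepsilon>0$ we have $\Pr(S\ge\varepsilon N)\le\sum\lambda_k\min(1,k/(\varepsilon N))=O(\tau)$. Together with Theorem 7, this proves sufficiency.

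Conversely, suppose that $\tau\ge\tau_1>0$ along a subsequence, and fix $\varepsilon<1/2$. The terms with $k\ge1/h$ show that
$$\sum_k\lambda_k(1-e^{-hk})\ge2c\,t\sqrt h\qquad(0<h\le1),$$
where $c>0$ is an absolute constant. Take $\sqrt h=ct/(\varepsilon N)$, which is eventually at most one. By (9),
$$e^{-\Lambda t}Q\big(N_1\ge(1-\varepsilon)N\big)\le3\Pr(S\le\varepsilon N)\le3e^{h\varepsilon N-2ct\sqrt h}=3e^{-c^2\tau^2/\varepsilon}.$$
For $\varepsilon$ small enough in terms of $\tau_1$, Corollary 6 gives $P(N_1\ge(1-\varepsilon)N)\le1/2$. Q.E.D.

## 5. THE BREAK-UP OF THE LARGEST COALITION

We come to the principal result.

**Theorem 9.** In the model of Section 2.1, let $N\to\infty$ and $t/\sqrt N\to\tau_0\in(0,\infty)$. Then $(N_1/N,N_2/N,\ldots)$ converges to $\mathcal A(\tau_0)$ in finite-dimensional distributions.

In this range Proposition 5 no longer makes $P$ and $\bar Q$ close, and we can transfer only statements whose probability tends to one. We shall reduce the theorem to such a statement by removing the links with small flow and resampling them. Four lemmas are needed.

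Throughout the section the hypotheses of the theorem hold, $\kappa=\tau_0^{-2}$, and $\Pi_j$ refers to the masses $N_i/N$. The first lemma is proved in the appendix.

**Lemma 10.** Under $\bar Q$, the law of $\Pi_j$ tends to its law under $\mathcal A(\tau_0)$. For $j\ge2$, the probability that $\Pi_j$ consists of singletons tends to
$$\int_0^\infty\frac{u^{j-2}}{(j-2)!}\,e^{-u}\,e^{-\kappa u^2/2}\,du.\tag{10}$$
Moreover, $\bar{\mathbb E}K=O(t)$.

Put $\delta=N^{-0.45}$. Call a link of $F$ *thin* if its flow is at most $\delta$, and let $I$ be the set of thin links. The *core* consists of the prices $p$, the forest $F^0=F\setminus I$ and the flows on $F^0$. Let $B_1,\ldots,B_n$ be the components of $F^0$.

Given the core, define a law $R$ for $(I,x_I)$ as follows. Among the sets of links disjoint from $F^0$, choose $I$ with probability proportional to
$$(\delta/t)^{|I|}\det M_{F^0\cup I,\,F^0\cup I}.\tag{11}$$
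Then give its links independent flows, uniform on $(0,\delta]$.

**Lemma 11.** Under $P$, and also under $\bar Q$, the total variation distance between $R$ and the conditional law of $(I,x_I)$ given the core tends to zero in probability.

*Proof.* We first bound $n=K+|I|$. Inserting a thin link between coalitions $C$ and $C'$ multiplies the density of $Q$ by
$$\frac1t\cdot\frac{|C|+|C'|}{|C||C'|}$$
and by a ratio of normal densities. For large $N$, this ratio is at most 2 if the resulting $y$ satisfies $\|y\|_\infty\le\log N$. There are $|C||C'|$ links to choose from, and the sum of $|C|+|C'|$ over all pairs of coalitions is $(K-1)N$. Integrating over the new flow gives
$$\bar{\mathbb E}\big[\,|I|\,\mathbf 1\{\|y\|_\infty\le\log N\}\big]\le2\delta N\,\bar{\mathbb E}K/t=O(N^{0.55}).$$
By Proposition 3(ii), $\bar Q(\|y\|_\infty>\log N)\to0$. Hence $n\le N^{0.56}$ with probability tending to one under $\bar Q$, and under $P$ by Corollary 6.

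Put $v=a-A_Ix_I$ in the case of $P$, and $v=y-A_Ix_I$ in the case of $\bar Q$. In each case $v$ is a function of the core. With probability tending to one,
$$\|v\|_\infty\le\log N+\delta n\le N^{0.12}.$$
Fix a core satisfying these bounds on $n$ and $v$. By (2) and (4), the conditional law has a density with respect to $R$ proportional to $e^{-U-W}$, where
$$U=\sum_{e\in I}x_eh_e,\qquad h_e=v\cdot A_e,\qquad W=\tfrac12|A_Ix_I|^2.$$
It suffices to show that $e^{-(U-\mathbb E_RU)}$ and $e^{-W}$ tend to one in $L^2(R)$, uniformly over such cores. Their product then tends to one in $L^1(R)$.

Let $M$ be the arc-arc matrix of all the links, and let $L$ be $\delta/t$ times the Schur complement of $M_{F^0F^0}$ in $M$. Then $L$ is positive semi-definite with diagonal entries at most $2\delta/t$. By Schur's formula, $R(I)$ is proportional to $\det L_{II}$. Put $\Gamma=L(\mathrm{Id}+L)^{-1}$. Expansion in principal minors gives, for $u_e\ge-1$,
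$$\mathbb E_R\prod_{e\in I}(1+u_e)=\det\big(\mathrm{Id}+\operatorname{diag}(u)\,\Gamma\big)\le\exp\sum_eu_e\Gamma_{ee}.\tag{12}$$
The inequality holds because the eigenvalues of $\Gamma^{1/2}\operatorname{diag}(u)\Gamma^{1/2}$ are at least $-1$. Comparing coefficients in the equality yields
$$R(e\in I)=\Gamma_{ee}\le2\delta/t,\qquad R(e,e'\in I)\le\Gamma_{ee}\Gamma_{e'e'}\quad(e\ne e').$$
Also $\sum_e\Gamma_{ee}=\mathbb E_R|I|\le n$.

We have $|x_eh_e|\le\eta$, where $\eta=2N^{-0.33}$. In (12) take
$$u_e=\delta^{-1}\int_0^\delta e^{-2zh_e}dz-1\le-\delta h_e+4\eta^2.$$
This gives $\mathbb E_Re^{-2(U-\mathbb E_RU)}\le e^{4n\eta^2}\to1$. Since $\mathbb E_Re^{-(U-\mathbb E_RU)}\ge1$, the first convergence follows.

Let $d_\alpha$ be the degree of $\alpha$ in $I$. Then $\mathbb E_Rd_\alpha\le2\delta N/t$ and $\mathbb E_Rd_\alpha^2\le\mathbb E_Rd_\alpha+(\mathbb E_Rd_\alpha)^2$. Hence
$$\mathbb E_RW\le\frac{\delta^2}2\sum_\alpha\mathbb E_Rd_\alpha^2\le\delta^2n\,(1+2\delta N/t)=O(N^{-0.29}).$$
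As $W\ge0$, the second convergence follows. Q.E.D.

Now put
$$\theta_i=\delta|B_i|/t\quad(1\le i\le n),\qquad\Psi(u)=\prod_{i=1}^n(1+\theta_iu)e^{-\theta_iu}.$$
The statement that we shall transfer from $\bar Q$ to $P$ is
$$\max_{1\le i\le n}\theta_i\to0,\qquad\sum_{i=1}^n\theta_i^2\to\kappa.\tag{13}$$
The next lemma uses the Poisson embedding of [6].

**Lemma 12.** (i) Under $R$, for $j\ge2$, the probability that $\Pi_j$ consists of singletons is
$$\int_0^\infty\frac{u^{j-2}}{(j-2)!}\,e^{-u}\,\Psi(u)\,du+o(1),$$
uniformly in the core.

(ii) Along any sequence of cores satisfying (13), the law of $\Pi_j$ under $R$ has a limit that depends only on $j$ and $\kappa$.

*Proof.* The set $I$ induces a forest on $\{1,\ldots,n\}$. By (2) and (11), the probability of a given forest is proportional to
$$\prod_{\text{edges }ii'}\theta_i\theta_{i'}\ \prod_{\text{components }D}\ \sum_{i\in D}\theta_i.$$
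So this forest is obtained by deleting the vertex 0 from the tree of (F3) with $\theta_0=1$. The probability that one of $\xi_1,\ldots,\xi_j$ equals 0 is at most $jt/(\delta N)\to0$. Up to this error we may use them as the $j$ draws, and assume that none is 0.

With $r_0=0$, the segment $Y_{r_{m-1}},\ldots,Y_{r_m-1}$ is a path of the tree ending at $\xi_m$. All its vertices except the first are new. Therefore $\Pi_j$ is built by the following rule:

- If $Y_{r_m}=0$, then draw $m+1$ starts a new block.
- If $Y_{r_m}\neq0$ first appeared in the segment ending at $\xi_l$, then draw $m+1$ joins the block of draw $l$.

Generate $Y_1,Y_2,\ldots$ as the successive labels of arrivals in independent Poisson processes of rates $\theta_0,\ldots,\theta_n$. All blocks are singletons exactly when no process $i\ge1$ has two arrivals before the $(j-1)$st arrival of process 0. This proves (i).

For $i\ge1$, the first two arrival times $(s,u)$ of process $i$ have density $\theta_i^2e^{-\theta_iu}$ on $0<s<u$. Under (13), these independent pairs converge to a Poisson process of constant intensity $\kappa$ on that region. Since $\sum_{i\ge1}\theta_i^3\to0$, the probability that some process $i\ge1$ has a third arrival in a bounded interval tends to zero. In the absence of third arrivals, the rule depends only on the relative order of the paired times and the arrivals of process 0, up to the $(j-1)$st of the latter. This proves (ii). Q.E.D.

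The last lemma is in the spirit of the extremality of the standard additive coalescent, established in [3]. We give a direct proof.

**Lemma 13.** Condition (13) holds in probability under both $\bar Q$ and $P$.

*Proof.* By Corollary 6, it is enough to treat $\bar Q$. Lemmas 10, 11 and 12(i) give
$$\int_0^\infty u^ke^{-u}\big(\bar{\mathbb E}\Psi(u)-e^{-\kappa u^2/2}\big)\,du\to0\qquad(k=0,1,\ldots).$$
Polynomials are dense in $L^1(e^{-u}du)$, and $\bar{\mathbb E}\Psi$ is nonincreasing with values in $[0,1]$. Consequently
$$\bar{\mathbb E}\Psi(u)\to e^{-\kappa u^2/2}\qquad\text{for every }u>0.\tag{14}$$

Let $\varphi(z)=(z-\log(1+z))/z^2$. This function decreases continuously from $\varphi(0)=1/2$ to zero. Let $\nu_N$ be the measure placing mass $\theta_i^2$ at $\theta_i$ for each $i\ge1$, and let $\sigma^2$ be its total mass. Then $\nu_N$ is supported on $[0,\sigma]$, and
$$\Psi(u)=\exp\Big(-u^2\int\varphi(uz)\,\nu_N(dz)\Big).\tag{15}$$

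If $\sigma\ge1/u$, then $\Psi(u)\le\Psi(1/\sigma)\le e^{-\varphi(1)}$. Taking $u$ small in (14) therefore shows that $\sigma$ is tight. Hence the random measures $\nu_N$ are tight.

Let $\nu$ be a subsequential limit in distribution, and define $\Psi_\nu$ by (15). Then
$$\mathbb E\big[e^{\kappa u^2/2}\,\Psi_\nu(u)\big]=1\qquad\text{for every }u>0.\tag{16}$$
As $u\to\infty$, we have $\int\varphi(uz)\,\nu(dz)\to\nu(\{0\})/2$. On the event $\nu(\{0\})<\kappa$, the integrand in (16) thus tends to infinity. By Fatou's lemma this event has probability zero.

The integrand in (16) is then at most one, so it equals one almost surely. This forces $\nu$ to consist of a mass $\kappa$ at the origin. Hence $\nu_N$ converges to this measure in probability, which implies (13). Q.E.D.

*Proof of Theorem 9.* By Lemmas 11, 12(ii) and 13, the law of $\Pi_j$ has the same limit under $P$ as under $\bar Q$. By Lemma 10, this limit is its law under $\mathcal A(\tau_0)$. Apply (F1). Q.E.D.

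**Conclusion.** For equal slopes, normal intercepts and exponential link costs, we have located the break-up of the market at $t$ of order $\sqrt N$. We have also found the limiting law of the coalition sizes below and at that scale.

Two questions remain open. First, for $\sqrt N\ll t\ll N$, Theorem 8 counts the coalitions and shows that $N_1/N$ does not tend to one. We expect that $N_1/N\to0$ throughout this range, but have not proved it. Second, our proofs do not cover unequal slopes or non-normal intercepts, such as those in the test problems of [14].

## APPENDIX

We prove Lemma 10. The characteristic function of $S/N$ is
$$\exp\sum_k\lambda_k\big(e^{i\omega k/N}-1\big).$$
The exponent is a Riemann sum, and the limit is the characteristic function of $f_{\tau_0}$. For $|\omega|\le\pi N$, the terms with $k\le\pi N/|\omega|$ show that the modulus is at most $e^{-c\tau\sqrt{|\omega|}}$, with an absolute constant $c>0$. Fourier inversion and dominated convergence give
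$$\sup_n\big|N\rho_n-f_{\tau_0}(n/N)\big|\to0.\tag{17}$$
In particular, the ratios $\rho_n/\rho_N$ are uniformly bounded. By Proposition 3(i),
$$\bar{\mathbb E}K=\sum_k\lambda_k\,\rho_{N-k}/\rho_N=O(t).$$

In the same way, the $\bar Q$-probability that $\Pi_j$ is a given partition with block sizes $j_1,\ldots,j_m$ is
$$\sum_{k_1,\ldots,k_m\ge1}\frac{\rho_{N-k_1-\cdots-k_m}}{\rho_N}\prod_{i=1}^m\lambda_{k_i}\Big(\frac{k_i}N\Big)^{j_i}.$$
Write this as an integral over $(0,1)^m$ with $k_i=\lceil Nz_i\rceil$. The integrand is at most a constant times $\prod z_i^{-1/2}$. By (17), the limit is the expression in (F2) with $s=\tau_0$.

It remains to evaluate that expression when all $j$ blocks are singletons. Multiplied by $f_s(1)$, it is the value at 1 of the convolution of $f_s$ with $j$ copies of $s(2\pi z)^{-1/2}$. The Laplace transform of this convolution at $w>0$ is
$$\Big(\frac s{\sqrt{2w}}\Big)^je^{-s\sqrt{2w}}=s^j\int_0^\infty\frac{u^{j-1}}{(j-1)!}\,e^{-(s+u)\sqrt{2w}}\,du.$$
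The required probability is therefore
$$s^j\int_0^\infty\frac{u^{j-1}}{(j-1)!}\,\frac{f_{s+u}(1)}{f_s(1)}\,du=s^{j-1}\int_0^\infty\frac{u^{j-1}}{(j-1)!}\,(s+u)\,e^{-su-u^2/2}\,du.$$
Integrating by parts and replacing $u$ by $u/s$ gives (10). Q.E.D.
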